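# A short proof of the Prokhorov stability inequality for average Markov control processes

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Martínez Sánchez and Zaitseva. For a bounded cost, under Lipschitz and uniform ergodicity conditions, it bounds the extra average cost of a policy computed from the optimality equation of an approximating process by a constant times the Prokhorov distance between the noise distributions. The proof uses a single optimality equation and compares its solution with its Lipschitz envelope. It gives a smaller constant, and it needs the ergodicity condition for the approximating process only.

*Keywords:* Markov control process, average cost, stability index, Prokhorov metric, Lipschitz envelope

*Classification:* 90C40, 93E20

## 1. STATEMENT OF THE PROBLEM

Consider an original Markov control process and an approximation to it,

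$$x_t=F(x_{t-1},a_t,\xi_t),\qquad t=1,2,\dots, \tag{1.1}$$

$$\widetilde x_t=F(\widetilde x_{t-1},\widetilde a_t,\widetilde\xi_t),\qquad t=1,2,\dots. \tag{1.2}$$

The state space $(X,\rho)$ and the action space $(A,d)$ are Borel spaces. The actions admissible at $x$ form a nonempty compact set $A(x)\subset A$, and $\mathbb K:=\{(x,a):x\in X,\ a\in A(x)\}$ carries the metric $\nu:=\max\{\rho,d\}$. Each of the sequences $\{\xi_t\}$, $\{\widetilde\xi_t\}$ is i.i.d. in a separable metric space $(S,r)$, with distribution $\mu$ and $\widetilde\mu$ respectively. The map $F:\mathbb K\times S\to X$ and the cost $c:\mathbb K\to\mathbb R$ are measurable, and $b:=\sup_{\mathbb K}|c|<\infty$.

In process (1.1), the average cost of a policy $\pi$ from the set $\Pi$ of all policies is

$$J(x,\pi):=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE_x^\pi\,c(x_{t-1},a_t).$$

We write $\widetilde J(x,\pi)$ for the same quantity in (1.2). Let $\mathbb B$ be the space of bounded measurable functions on $X$, and for $w\in\mathbb B$, $k\in\mathbb K$ put

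$$Pw(k):=Ew[F(k,\xi_1)],\qquad \widetilde Pw(k):=Ew[F(k,\widetilde\xi_1)].$$

The policy to be studied comes from the following classical fact (see [4]). For completeness we prove it at the end of Section 4.

**Proposition 1.** Under Assumptions 2.1 and 2.2 below, there are $g\in\mathbb R$, $h\in\mathbb B$ and a stationary policy $\widetilde f_*$ such that

$$g+h(x)=\min_{a\in A(x)}(c+\widetilde Ph)(x,a)=(c+\widetilde Ph)(x,\widetilde f_*(x)),\qquad x\in X. \tag{1.3}$$

Every such policy is average optimal for (1.2).

A policy satisfying (1.3) for some $g$ and $h$ is called *canonical*. The loss from using it in the original process is measured by the *stability index*

$$\Delta:=\sup_{x\in X}\Big[J(x,\widetilde f_*)-\inf_{\pi\in\Pi}J(x,\pi)\Big]. \tag{1.4}$$

Under the hypotheses of [6], neither term in the brackets depends on $x$, and (1.4) is the index considered there. The optimal policy in [6] is also canonical, as the step following formula (4.11) of that paper shows. Example 2 below explains why it has to be.

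Gordienko, Lemus-Rodríguez and Montes-de-Oca [3] bounded $\Delta$ by the Kantorovich distance between $\mu$ and $\widetilde\mu$, under drift and Lipschitz conditions. For bounded costs, Martínez Sánchez and Zaitseva [6] obtained a bound by the Lévy–Prokhorov distance. Their proof solves the optimality equations of both processes and compares the two solutions. It then compares the two optimal costs by a vanishing discount argument, and takes from [3] the Lipschitz continuity of the solution for (1.1). More recently, Zhou, Song and Yüksel [9] gave Wasserstein bounds for general approximate models, using either a minorization condition or the vanishing discount method.

The purpose of this note is to prove the theorem of [6] from (1.3) alone. No optimality equation for (1.1), discounted problem or invariant measure is involved. The obstacle is that the hypotheses provide no Lipschitz bound for $h$. We replace $h$ by its Lipschitz envelope $u$, and observe that $h-u$ and $\widetilde Ph-Pu$ control each other.

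The individual tools are known. The envelope is given by McShane's formula [7]. Step 1 of the proof is an Odoni-type bound [8], for which see also [9, Lemma 2.2] and the discounted analogue in [1, Theorem 2]. The matching of actions in Step 2 is the device behind the Lipschitz estimates of [3, 6]. The integration in Step 3 is the usual comparison of the Dudley and Prokhorov metrics [2]. Our contribution is the argument that joins them through $u$.

We use the Lévy–Prokhorov distance $\ell\pi(\mu,\widetilde\mu)$, defined as the infimum of those $\varepsilon>0$ for which

$$\mu(U)\le\widetilde\mu(U^\varepsilon)+\varepsilon\quad\text{and}\quad\widetilde\mu(U)\le\mu(U^\varepsilon)+\varepsilon\quad\text{for all Borel }U\subset S, \tag{1.5}$$

where $U^\varepsilon:=\{s:r(s,U)<\varepsilon\}$.

## 2. ASSUMPTIONS AND THE RESULT

Let $p(\cdot|k)$ and $\widetilde p(\cdot|k)$ be the distributions of $F(k,\xi_1)$ and $F(k,\widetilde\xi_1)$. The total variation norm of a signed measure $m$ is $\|m\|:=\sup\{|\int w\,\mathrm dm|:w\in\mathbb B,\ |w|\le1\}$. The Hausdorff distance between compact subsets of $A$ is denoted by $d_H$.

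**Assumption 2.1.** (*Ergodicity of the approximating process*) For some $\lambda\in[0,1)$,

$$\|\widetilde p(\cdot|k)-\widetilde p(\cdot|k')\|\le2\lambda,\qquad k,k'\in\mathbb K.$$

**Assumption 2.2.** (*Lipschitz conditions of* [3, 6]) There are finite constants $L_0,L_1,L,L_*\ge0$ such that, for all $x,x'\in X$, $k,k'\in\mathbb K$ and $s,s'\in S$:

(a) $d_H(A(x),A(x'))\le L_0\,\rho(x,x')$;

(b) $|c(k)-c(k')|\le L_1\,\nu(k,k')$;

(c) $\|p(\cdot|k)-p(\cdot|k')\|\le L\,\nu(k,k')$;

(d) $\rho(F(k,s),F(k,s'))\le L_*\,r(s,s')$;

(e) $\widetilde Pw(x,\cdot)$ is continuous on $A(x)$ whenever $w\in\mathbb B$.

Put

$$B:=\frac{2b}{1-\lambda},\qquad M:=(1+L_0)(L_1+BL),\qquad C:=ML_*+B.$$

**Theorem 1.** Let Assumptions 2.1 and 2.2 hold. Then, for every canonical policy $\widetilde f_*$ of process (1.2),

$$\Delta\le\frac{4C}{1-\lambda}\,\ell\pi(\mu,\widetilde\mu). \tag{2.1}$$

**Remark 1.** Theorem 1 of [6] assumes in addition that $p$ satisfies the inequality of Assumption 2.1. It asserts that $\Delta\le K\,\ell\pi(\mu,\widetilde\mu)$ with

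$$K=8\Big(1+\frac2{1-\lambda}\Big)C.$$

The constant in (2.1) is at most $K/4$, so that theorem is contained in ours.

## 3. TWO EXAMPLES

**Example 1.** (The original process need not satisfy the ergodicity condition) Take $X=[-1,1]$, $A(x)=A=\{-1,1\}$, $S=[0,1]$, $F(x,a,s)=as$ and $c(x,a)=x$. Let $\mu$ be uniform on $[0,\theta]$, where $0<\theta\le1$, and let $\widetilde\mu=\delta_0$. Our assumptions hold with $\lambda=L_0=0$ and $L=L_1=L_*=b=1$, so $C=5$. The result of [6] does not apply, because $p(\cdot|x,1)$ and $p(\cdot|x,-1)$ are mutually singular.

The policy $\widetilde f_*\equiv1$ is canonical, with $g=0$ and $h(x)=x$. In (1.1) it costs $\theta/2$, while the optimal cost is $-\theta/2$. Thus $\Delta=\theta\ge\ell\pi(\mu,\widetilde\mu)$, and (2.1) gives $\Delta\le20\,\ell\pi(\mu,\widetilde\mu)$. Letting $\theta\to0$ shows that the linear rate in (2.1) is exact.

**Example 2.** (Average optimality alone is not enough) Take $X=S=A=A(x)=[0,1]$, $F(x,a,s)=s$ and $c(x,a)=a$. Let $\mu$ be uniform on $[0,1]$, and let $\widetilde\mu$ be uniform on $G_n=\{1/n,2/n,\dots,1\}$. All hypotheses of [6] hold with constants independent of $n$, and $\ell\pi(\mu,\widetilde\mu)\le1/n$.

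The policy $f$ equal to $0$ on $G_n$ and to $1$ elsewhere has $\widetilde J(x,f)=0$ for all $x$, so it is average optimal for (1.2). Nevertheless $J(x,f)=1$ and $\inf_\pi J(x,\pi)=0$. Hence neither (2.1) nor the inequality of [6] extends to all average optimal stationary policies.

## 4. THE PROOF OF THE THEOREM

For a bounded function $w$ on $X$ or on $\mathbb K$, write $\|w\|_{sp}:=\sup w-\inf w$. Subtracting from $w\in\mathbb B$ the midpoint of its range leaves a function bounded by $\|w\|_{sp}/2$. So Assumptions 2.1 and 2.2(c) give

$$\|\widetilde Pw\|_{sp}\le\lambda\|w\|_{sp},\qquad|Pw(k)-Pw(k')|\le L\|w\|_{sp}\,\nu(k,k'). \tag{4.1}$$

Fix $g,h,\widetilde f_*$ as in (1.3). Then $\|h\|_{sp}\le\|c+\widetilde Ph\|_{sp}\le2b+\lambda\|h\|_{sp}$, that is, $\|h\|_{sp}\le B$. After adding a constant to $h$, we may assume that $0\le h\le B$.

**Step 1: reduction to one transition.** Let $D:=Ph-\widetilde Ph$. By (1.3),

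$$c(x,a)+Ph(x,a)-h(x)\ge g+D(x,a),\qquad(x,a)\in\mathbb K,$$

with equality for $a=\widetilde f_*(x)$. Evaluate this at $(x_{t-1},a_t)$ in process (1.1), take expectations and average over $t=1,\dots,n$. Since $E_x^\pi Ph(x_{t-1},a_t)=E_x^\pi h(x_t)$, the terms in $h$ telescope and contribute at most $B/n$ in absolute value. Hence $J(x,\pi)\ge g+\inf D$ for every $\pi$, and $J(x,\widetilde f_*)\le g+\sup D$. Therefore

$$\Delta\le\|D\|_{sp}. \tag{4.2}$$

**Step 2: the envelope.** Define

$$u(x):=\inf_{y\in X}\{h(y)+M\rho(x,y)\},\qquad R:=\widetilde Ph-Pu.$$

Clearly $0\le u\le h\le B$. As an infimum of $M$-Lipschitz functions, $u$ is $M$-Lipschitz.

Let $x,y\in X$ and $k':=(y,\widetilde f_*(y))$. By Assumption 2.2(a) there is $k=(x,a)\in\mathbb K$ with $\nu(k,k')\le(1+L_0)\rho(x,y)$. By Assumption 2.2(b) and (4.1), the function $c+Pu$ is $(L_1+BL)$-Lipschitz. Since $c+\widetilde Ph=c+Pu+R$, equation (1.3) yields

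$$h(x)-h(y)\le(c+Pu+R)(k)-(c+Pu+R)(k')\le M\rho(x,y)+\|R\|_{sp}.$$

Moving $M\rho(x,y)$ to the left and taking the supremum over $y$, we get

$$0\le h-u\le\|R\|_{sp}. \tag{4.3}$$

**Step 3: the estimate of $R$.** Fix $\varepsilon>\ell\pi(\mu,\widetilde\mu)$ and $k\in\mathbb K$. The function $\varphi(s):=u[F(k,s)]$ takes values in $[0,B]$ and is $ML_*$-Lipschitz by Assumption 2.2(d). So $\{\varphi>z\}^\varepsilon\subset\{\varphi+ML_*\varepsilon>z\}$ for every $z$, and (1.5) gives

$$Pu(k)=\int_0^B\mu(\varphi>z)\,\mathrm dz\le\int_0^B\big[\widetilde\mu(\varphi+ML_*\varepsilon>z)+\varepsilon\big]\,\mathrm dz\le\widetilde Pu(k)+C\varepsilon.$$

The same holds with $\mu$ and $\widetilde\mu$ interchanged, so $|\widetilde Pu-Pu|\le C\varepsilon$. Now $R=\widetilde P(h-u)+(\widetilde Pu-Pu)$, and by (4.1) and (4.3),

$$\|R\|_{sp}\le\lambda\|R\|_{sp}+2C\varepsilon. \tag{4.4}$$

Finally, $D=P(h-u)-R$. Since $R$ is bounded, (4.2), (4.3) and (4.4) give

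$$\Delta\le\|D\|_{sp}\le2\|R\|_{sp}\le\frac{4C\varepsilon}{1-\lambda}.$$

Letting $\varepsilon\downarrow\ell\pi(\mu,\widetilde\mu)$ proves (2.1). $\square$

**Proof of Proposition 1.** We use the measurable selection theorem [5, Theorem 2] in the following form. If $\mathbb K$ is Borel with nonempty compact sections $A(x)$, and $\psi:\mathbb K\to\mathbb R$ is bounded, Borel and continuous on each section, then some Borel map $f$ with $f(x)\in A(x)$ satisfies $\psi(x,f(x))=\min_{a\in A(x)}\psi(x,a)$ for all $x$.

By Assumption 2.2(a) the set $\mathbb K$ is closed. By (b) and (e), the selection theorem applies to $\psi=c+\widetilde Pw$ for each $w\in\mathbb B$. Thus $Tw(x):=\min_{a\in A(x)}(c+\widetilde Pw)(x,a)$ maps $\mathbb B$ into itself.

The values of $Tw-Tw'$ lie between the infimum and the supremum of $\widetilde P(w-w')$. By (4.1), $T$ therefore induces a $\lambda$-contraction of $\mathbb B$ modulo constants, which is a Banach space under $\|\cdot\|_{sp}$. Its fixed point gives $Th=g+h$, and a minimizing selector gives (1.3). Step 1, applied with $\mu=\widetilde\mu$ and hence $D=0$, shows that $\widetilde J(x,\widetilde f_*)=g\le\widetilde J(x,\pi)$ for all $x$ and $\pi$. $\square$
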